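\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,tabularx}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\s}{\mathbf{s}}
\newcommand{\usw}{\mathsf{USW}}
\newcommand{\USWC}{\textsc{USWC}}
\newcommand{\ESWC}{\textsc{ESWC}}

\title{Complexity Dichotomies for Welfare Maximization in\\ Homogeneous Binary Networked Public Goods Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study which preferences make social welfare easy to maximize in binary networked public goods games. Each player receives $g(t)$ when $t$ members of her closed neighborhood invest, and pays a cost if she invests herself. Our main result is a dichotomy for identical players with a fixed concave function~$g$ and a fixed cost~$c$. Let $d_j=g(j+1)-g(j)$ and $d_\infty=\lim_j d_j$. Maximizing utilitarian welfare is APX-hard if $d_k+kd_\infty<c<(k+1)d_0$ for some integer $k\geq 3$, and is otherwise solvable in polynomial time by weighted matching. For identical players with a positive cost and a sublinear function~$g$ of any shape, the problem is APX-hard unless $g$ attains its maximum at zero. When the players share~$g$ but may have different costs, we classify both the utilitarian and the egalitarian problem for every nonnegative rational-valued~$g$.
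\end{abstract}

\section{Introduction}
In a binary networked public goods game (BNPG), every vertex of a network is a player who may pay for a good that benefits herself and her neighbors. An externality function turns the number of nearby investors into a benefit. A planner, such as a health authority running a vaccination campaign, wants to know who ought to invest.

Yang and Wang~\cite{YW} proved that maximizing utilitarian welfare and maximizing egalitarian welfare are both NP-hard, and went on to consider restricted networks. Their reductions assign different, nonmonotone externality functions to different players. They therefore leave open the standard economic setting, in which players are identical and returns are diminishing~\cite{BK}. We allow arbitrary networks and ask which preferences make the planner's task hard. Our contributions are the following.

\begin{itemize}
\item For identical players, we classify the utilitarian problem for every concave externality function~$g$ and every cost~$c$ (Theorem~\ref{thm-concave}). With $d_j=g(j+1)-g(j)$ and $d_\infty=\lim_j d_j$, the problem is APX-hard if
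\[d_k+kd_\infty<c<(k+1)d_0\quad\text{for some integer } k\geq 3,\]
and polynomial-time solvable otherwise. Some of the tractable cases contain maximum matching in general graphs. For a single~$g$, the problem can switch between easy and hard many times as~$c$ grows.

\item For identical players with a positive cost, we also classify the utilitarian problem for every~$g$ with $g(t)=o(t)$, monotone or not (Theorem~\ref{thm-sublinear}). It is APX-hard unless $g$ is maximized at zero. This covers best-shot, threshold, and bounded S-shaped benefits.

\item If players share~$g$ but have individual costs, we classify both welfare problems for every~$g$ (Theorems~\ref{thm-usw} and~\ref{thm-esw}). In particular, the egalitarian problem is polynomial-time solvable for every nondecreasing~$g$.
\end{itemize}

For identical players, we do not obtain a complete utilitarian classification of the functions that are neither concave, convex, nor sublinear. If such a function has bounded increments, Theorem~\ref{thm-usw} settles all sufficiently large costs. Nor do we classify the egalitarian problem for identical players with a nonmonotone function.

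\smallskip
\noindent{\bf Related Works.}
Yu et al.~\cite{YZBV} initiated the algorithmic study of equilibria in general BNPGs, and Maiti and Dey~\cite{MD} studied their parameterized complexity. Equilibrium problems with identical players have been classified by best-response pattern, on directed networks by Papadimitriou and Peng~\cite{PP} and, for finite patterns, on undirected networks in~\cite{GN,KS,Gil}. We ask the corresponding question for welfare. Concave games always have an efficiently computable pure equilibrium~\cite{KS}. Hence, with our results, all three problems of~\cite{YW} are classified for identical concave players.

Dichotomies are known for welfare in binary-action polymatrix games~\cite{DEGNY} and for finite-valued constraint satisfaction~\cite{CCJK,TZ}. Theorem~\ref{thm-usw} is in their spirit, and Theorem~\ref{thm-esw} rests on Schaefer's theorem~\cite{Sch}. These dichotomies do not decide the case of identical players. There, each vertex is both a variable and a constraint, and we cannot choose any weights. Special cases of our hardness results are known. For $g(t)=\min\{t,1\}$, costs $0<c<1$ give the dominating set problem, and $c=2$ gives the differential of a graph~\cite{BF}. Our matching algorithm adapts a known way of optimizing convex functions of subgraph degrees~\cite{AS,DO}.

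\section{Preliminaries}
Networks are finite simple undirected graphs $G=(V,E)$, and $N[v]$ is the closed neighborhood of~$v$. In a BNPG, player~$v$ has an externality function $g_v:\mathbb{N}_0\to\mathbb{Q}_{\geq0}$ and a cost $c(v)\in\mathbb{Q}_{\geq0}$. A profile is the set $\s\subseteq V$ of investors. The \emph{load} of~$v$ is $t_v=|N[v]\cap\s|$. Her payoff is $g_v(t_v)-c(v)$ if $v\in\s$, and $g_v(t_v)$ otherwise. Following~\cite{YZBV}, a game is \emph{homogeneous} if all players have the same function~$g$, and \emph{fully homogeneous} if they also have the same cost~$c$.

The \emph{increments} of~$g$ are $d_j=g(j+1)-g(j)$. The function is convex if they are nondecreasing and concave if they are nonincreasing. Since $g\geq0$, the increments of a concave~$g$ converge to some $d_\infty\geq0$. We say that $g$ \emph{peaks at zero} if $g(t)\leq g(0)$ for all~$t$.

\smallskip
\noindent{\bf Social welfare.}
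The utilitarian social welfare $\usw(\s)$ is the sum of the payoffs. The egalitarian social welfare (ESW) is their minimum.

\smallskip
\noindent{\bf Problem formulation.}
For a fixed~$g$, the problems $\USWC(g)$ and $\ESWC(g)$ ask for a profile of maximum USW and maximum ESW, respectively, in a given homogeneous game with function~$g$. The problem $\USWC(g,c)$ is the restriction of $\USWC(g)$ to games in which all costs equal the fixed number~$c$. The input lists the values $g(0),\dots,g(|V|)$.

We use \emph{APX-hard} in the following sense: for some constant $\varepsilon>0$, it is NP-hard to find a solution with at least $1-\varepsilon$ times the optimal value.

\smallskip
\noindent{\bf Some hard problems.}
Finding a maximum independent set in a cubic graph is APX-hard~\cite{AK}. By Schaefer's theorem~\cite{Sch}, satisfiability of conjunctions over a finite set of nonempty Boolean relations is NP-hard unless one of six operations preserves all the relations: the two constants, AND, OR, ternary majority, and ternary XOR.

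Our main reductions start from the following problem, in which a matching is a set of pairwise disjoint triples.

\begin{center}
\begin{tabularx}{0.95\textwidth}{lX}
\toprule
\multicolumn{2}{c}{\textsc{Bounded 3-Dimensional Matching (3DM)}}\\
\midrule
{\bf Given:} & Disjoint sets $X,Y,Z$ of size~$n$, and a family of triples with one element from each set. Every element lies in one, two, or three triples.\\
{\bf Question:} & Is there a perfect matching, that is, one of size~$n$?\\
\bottomrule
\end{tabularx}
\end{center}

Petrank~\cite{Pet} proved that, for some $\gamma>0$, it is NP-hard to distinguish instances with a perfect matching from instances whose matchings all have size at most $(1-\gamma)n$.

\section{Homogeneous Games in General}
We begin with individual costs. Here a reduction can use \emph{watchers}: players whose cost is so high that they do not invest, and who serve only to evaluate the actions of their neighbors.

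\begin{theorem}\label{thm-usw}
$\USWC(g)$ is polynomial-time solvable if $g$ is convex or peaks at zero, and is APX-hard otherwise. In the latter case, if the increments of~$g$ are bounded in absolute value, then $\USWC(g,c)$ is APX-hard for all sufficiently large~$c$.
\end{theorem}

\begin{proof}
If $g$ peaks at zero, the empty profile is optimal. If $g$ is convex, then $\usw$ is a supermodular set function and can be maximized in polynomial time~\cite{GLS}.

Otherwise, choose~$i$ with $J=d_i-d_{i+1}>0$. Let $\tau$ be the least integer with $g(\tau)>g(0)$, so that $\eta=d_{\tau-1}>0$. Choose an integer~$m$ with $mJ>\eta$ and any cost $c\geq\max\{0,d_0+3md_i\}$. There is then an integer $\ell\geq1$ for which
\[w=d_0-c+3md_i+\ell\eta\in(0,\eta].\]

Given a cubic graph~$H$, create a player for each vertex. For each edge, create $m$ watchers, each adjacent to the two endpoints and to $i$ private \emph{sources}. For each vertex, create $\ell$ watchers, each adjacent to that vertex and to $\tau-1$ private sources. A source is one member of a new group of $\tau$ players, all adjacent to $L$ new watchers. There are no other edges, and all nonwatchers have cost~$c$. Watchers have degree at most $D=\max\{i+2,\tau\}$.

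Suppose that no watcher invests. If a group does not invest in full, making it do so gains at least $L(g(\tau)-g(0))$ at its $L$ watchers. The loss elsewhere is bounded independently of~$L$. Fix $L$ so that this step always increases welfare.

The maximum degree is now a constant~$\Delta$. Give the watchers a cost above $(D+1)\max_{j\leq\Delta}|d_j|$, so that removing a watcher from a profile always increases welfare. If the increments are bounded and $c>(D+1)\sup_j|d_j|$, this cost can be~$c$ itself.

We can thus improve any profile to one in which no watcher invests and all groups do. If $S$ is its set of investing vertices of~$H$, its welfare is
\[W_0+w|S|-mJ\,|E(H[S])|,\]
where $W_0=O(|V(H)|)$ does not depend on~$S$. As $w<mJ$, deleting vertices until $S$ is independent only increases welfare. The independence number of~$H$ is at least $|V(H)|/4$. Hence a $(1-\varepsilon)$-approximate profile yields a $(1-O(\varepsilon))$-approximate independent set.
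\end{proof}

For egalitarian welfare, the boundary is different.

\begin{theorem}\label{thm-esw}
$\ESWC(g)$ is polynomial-time solvable if
\begin{enumerate}
\item[(i)] the function $t\mapsto\max\{g(t),g(0)\}$ is nondecreasing, or
\item[(ii)] $g$ is constant on the odd numbers, and $g(t)\leq g(0)$ for all even~$t$.
\end{enumerate}
Otherwise it is NP-hard.
\end{theorem}

\begin{proof}
The empty profile has ESW $g(0)$. It suffices to test, for each of the polynomially many possible payoffs $\theta>g(0)$, whether some profile has ESW at least~$\theta$.

In case~(i), start with~$V$ and repeatedly remove an investor whose payoff is below~$\theta$. For either action, a payoff of at least~$\theta$ stays at least~$\theta$ when the load grows. By induction, every profile with ESW at least~$\theta$ remains a subset of the current set. If such a profile exists, the final set therefore has ESW at least~$\theta$ as well.

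In case~(ii), we need $g(1)\geq\theta$, all loads to be odd, and $v\notin\s$ whenever $g(1)-c(v)<\theta$. The last two conditions form a linear system over $\mathrm{GF}(2)$.

Now assume that (i) and (ii) fail. The nonempty sets $A_\theta=\{t:g(t)\geq\theta\}$ with $\theta>g(0)$ form a chain, and none contains~$0$. Since (i) fails, one of them is not upward closed. Below, the cost of a watcher exceeds every value of~$g$ in the input.

\smallskip
\noindent{\bf Case 1: some $A=A_\theta$ is neither upward closed nor the set of odd numbers.}
Let $[a,b]$ be the first maximal interval of integers in~$A$, and define
\[R_{o,r}=\{x\in\{0,1\}^r: o+x_1+\dots+x_r\in A\}.\]
The relation $R_{a-1,2}\cap R_{b-1,2}$ is disequality, which is preserved by neither constant, nor by AND or OR. The relation $R_{a-1,3}$ contains the three unit vectors but not their majority.

Suppose that XOR preserved every $R_{o,3}$. Applying it to the vectors of weight one shows that $t\in A$ implies $t+2\in A$. Applying it to those of weight two shows that $t\in A$ and $t\geq2$ imply $t-2\in A$. Then $A$ would be the set of odd numbers. So some $R_{o,3}$ is not preserved by XOR, and satisfiability over finitely many of the relations $R_{o,r}$ is NP-hard. Two disequalities copy a variable, so we may assume that no constraint repeats a variable.

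Represent each variable by one member of its own clique of $a+1$ players of cost zero. For each constraint $R_{o,r}$, create a watcher adjacent to the representatives of its variables and to one member of each of $o$ new cliques of $a$ players of cost zero.

If the ESW is at least~$\theta$, no watcher invests, the cliques of size~$a$ invest in full, and the representatives satisfy all constraints. Conversely, a satisfying assignment extends to a profile with exactly $a$ investors in each of the cliques we created and no others. This profile has ESW at least~$\theta$.

\smallskip
\noindent{\bf Case 2: one set of the chain consists of the odd numbers, and all others are upward closed.}
The only possible other set is that of all positive integers, and it occurs because (ii) fails. Thus $g$ equals $\gamma_1$ on the odd numbers and $\gamma_2$ on the positive even numbers, with $\gamma_1>\gamma_2>g(0)$.

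Given a CNF formula, create for each variable two adjacent literal players of cost $\gamma_1-\gamma_2$. Create for each clause a watcher adjacent to its literals. The ESW is at least~$\gamma_2$ precisely when the investors are exactly one literal of each variable, and every clause contains one of them.
\end{proof}

\section{Reductions with Identical Players}
We now fix both $g$ and~$c$. Watchers are no longer available in general, and each added edge changes the incentives at both of its ends. We control these effects with a Lagrangian upper bound on welfare. For a \emph{price} $p>0$, let
\[g^*(p)=\sup_{t\in\mathbb{N}_0}\,(g(t)-pt),\qquad I(p)=\{t\in\mathbb{N}_0:g(t)-pt=g^*(p)\}.\]
We only use rational prices with $I(p)\neq\emptyset$. In a \emph{priced network}, each player~$v$ has a price~$p_v$ and a \emph{surplus}
\[\sigma(v)=\sum_{u\in N[v]}p_u-c.\]
Prices are a device of the analysis and do not change the game. Player~$v$ is \emph{tight} under a profile if $t_v\in I(p_v)$, she invests whenever $\sigma(v)>0$, and she abstains whenever $\sigma(v)<0$.

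An \emph{encoding} maps each 3DM instance in polynomial time to a priced network with $O(n)$ players, bounded degree, and prices from a fixed finite set. It gives each element its own \emph{root} player, and specifies which triples a profile \emph{selects}. A player is \emph{near} an element if her distance from its root is at most nine. We require two properties.
\begin{itemize}
\item[$(\Rightarrow)$] If there is a perfect matching, then some profile makes all players tight.
\item[$(\Leftarrow)$] Suppose that all players near an element~$e$ are tight. If $e\in X$, then $e$ lies in at least one selected triple. If $e\in Y\cup Z$, then it lies in at most one.
\end{itemize}

\begin{lemma}\label{lem-price}
If $(g,c)$ has an encoding, then $\USWC(g,c)$ is APX-hard on networks of bounded degree.
\end{lemma}

\begin{proof}
Since $\sum_vp_vt_v=\sum_{v\in\s}\sum_{u\in N[v]}p_u$, every profile satisfies
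\[\usw(\s)=\sum_{v\in V}\bigl(g(t_v)-p_vt_v\bigr)+\sum_{v\in\s}\sigma(v)\leq U,\qquad U=\sum_{v\in V}\bigl(g^*(p_v)+\max\{\sigma(v),0\}\bigr).\]
Player~$v$ attains her term of~$U$ exactly when she is tight. Prices, loads, and surpluses range over fixed finite sets. So each nontight player falls short by at least some constant $\delta>0$. If there is a perfect matching, the optimum is~$U$.

Consider any profile, and call an element \emph{spoiled} if a nontight player is near it. For each unspoiled $x\in X$, pick a selected triple containing~$x$. Discard the picked triples that contain a spoiled element. What remains is a matching of size at least $n-3b$, where $b$ is the number of spoiled elements.

If all matchings have size at most $(1-\gamma)n$, then $b\geq\gamma n/3$. By bounded degree, each player is near at most some constant number~$K$ of elements. The optimum is therefore at most $U-\delta\gamma n/(3K)$. As $U=O(n)$ and $U$ is computable in polynomial time, the lemma follows.
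\end{proof}

\noindent{\bf Hubs.}
Our constructions contain \emph{hubs}, all of the same price~$q$. Each hub has an integer \emph{offset} $o\geq1$ and some \emph{listed} neighbors, which are not hubs. We apply a construction to $M$ disjoint copies of the 3DM instance, where $M$ is an even constant larger than all offsets. The union of the copies has the same gap, and we regard it as the instance. We then join the $M$ copies of each hub by an $(o-1)$-regular graph. A hub of offset~$o$ now has exactly $o$ hubs in its closed neighborhood.

Suppose that $p$ is a price and $\tau\geq1$ is an integer with
\begin{equation}\label{eq-anchor}
\tau\in I(p)\qquad\text{and}\qquad p+\tau q<c.
\end{equation}
To \emph{anchor} the hubs with $(p,\tau)$, take $M$ divisible by~$\tau$ and split the copies of each hub into groups of size~$\tau$. Give each group $\lfloor c/p\rfloor+1$ new common neighbors of price~$p$, called \emph{helpers}. Hubs then have positive surplus and helpers have negative surplus.

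Consequently, a tight hub invests. If its neighbors are tight too, its load is its offset plus the number of listed neighbors who invest. Conversely, if all hubs invest and no helper does, this formula for the load holds and all helpers are tight.

\smallskip
\noindent{\bf Frames.}
The next construction stores a choice of triples while keeping every load constant. It has integer parameters $r\geq3$ and $1\leq\ell\leq r-1$. Assume first that $\ell\leq r-2$. The \emph{frame} $F(r,\ell)$ is the following graph.

\begin{itemize}
\item For each triple $T=\{x,y,z\}$, arrange the nine cliques
\[\{a_{T,x}\},\{b_{T,x}\},C_{T,x},\ \{a_{T,y}\},\{b_{T,y}\},C_{T,y},\ \{a_{T,z}\},\{b_{T,z}\},C_{T,z}\]
in a cycle, where $|C_{T,e}|=r-2$. Join consecutive cliques completely.
\item For each element~$e$, create a separate clique~$Q_e$ of size~$r$. It consists of one vertex $u_{T,e}$ for each $T\ni e$ and a set~$C_e$ of at least $r-3$ further vertices.
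\end{itemize}

Every closed neighborhood in the frame has size~$r$. Mark $\ell-1$ vertices in each $C_{T,e}$ and in each~$C_e$. We partition the vertices into \emph{blocks}, each with a \emph{target}:
\begin{itemize}
\item each pair $\{b_{T,e},u_{T,e}\}$ is a block with target~$1$;
\item each vertex of a set $C_{T,e}$ or $C_e$ is a block, with target~$1$ if it is marked and~$0$ otherwise;
\item for each~$e$, the set $\{a_{T,e}:T\ni e\}$ is a block with target~$1$, called \emph{passive}.
\end{itemize}
A block is \emph{met} if its number of investors equals its target. A vertex is \emph{balanced} if its closed neighborhood in the frame contains exactly $\ell$ investors. The triple $T=\{x,y,z\}$ is selected if $a_{T,x}$ invests. The root of~$e$ is any vertex of~$Q_e$.

For $\ell=r-1$, take $F(r,1)$ and exchange the roles of investing and abstaining. Each target is then replaced by the block size minus that target. Thus targets are at most~$1$ if $\ell\leq r-2$, and at most~$2$ if $\ell=r-1$.

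\begin{lemma}\label{lem-frame}
If there is a perfect matching, then some profile of the frame balances all vertices and meets all blocks.

Conversely, fix an element~$e$, and consider the vertices of nonpassive blocks that lie in~$Q_e$ or in the cycle of a triple containing~$e$. If these vertices are balanced and their blocks are met, then $e$ lies in exactly one selected triple.
\end{lemma}

\begin{proof}
By symmetry we may assume that $\ell\leq r-2$.

$(\Rightarrow)$ Let the marked vertices invest. If $T$ is in the matching, let all $a_{T,e}$ and $u_{T,e}$ invest. Otherwise, let all $b_{T,e}$ invest. Each closed neighborhood contains $\ell-1$ marked investors and exactly one other investor, and each block is met.

$(\Leftarrow)$ Identify each vertex with its action in $\{0,1\}$. Let $T\ni e$, let $f\in T$, and let $f'$ follow~$f$ on the cycle of~$T$. Exactly $\ell-1$ vertices of $C_{T,f}$ invest. Balance at $b_{T,f}$ and at a vertex of $C_{T,f}$ gives
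\[a_{T,f}+b_{T,f}=1=b_{T,f}+a_{T,f'}.\]
So the three vertices $a_{T,f}$ act alike. The block $\{b_{T,e},u_{T,e}\}$ gives $u_{T,e}=a_{T,e}$. Finally, exactly $\ell-1$ vertices of~$C_e$ invest, so balance in~$Q_e$ gives $\sum_{T\ni e}u_{T,e}=1$.
\end{proof}

We obtain two sufficient conditions for hardness. Neither requires $g$ to be concave or monotone.

\begin{lemma}\label{lem-two}
Let $r\geq3$, $j\geq1$, $1\leq\ell\leq r-1$, and $\beta\geq2$ be integers, with $\beta\geq3$ if $\ell=r-1$. Suppose that prices $p,q>0$ satisfy
\[I(p)=\{j+\ell\},\qquad I(q)=\{\beta\},\qquad rp+jq=c,\qquad p+(j+\ell)q<c.\]
Then $(g,c)$ has an encoding.
\end{lemma}

\begin{proof}
Give the vertices of $F(r,\ell)$ price~$p$. For each block, create $j$ hubs of price~$q$ whose listed neighbors are the vertices of the block. Their offset is $\beta$ minus the target, which is at least~$1$. Anchor the hubs with $(p,j+\ell)$. Every frame vertex has surplus $rp+jq-c=0$.

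Wherever the hubs invest and the helpers abstain, a frame vertex is tight exactly when it is balanced, and a hub is tight exactly when its block is met. All frame vertices used in the converse part of Lemma~\ref{lem-frame} are within distance seven of the root of~$e$. Their hubs and the neighbors of those hubs are thus near~$e$. Both properties of an encoding follow from Lemma~\ref{lem-frame}.
\end{proof}

The second condition is closely related to the NP-hardness of perfect codes in regular graphs~\cite{Kra}. We give a direct proof because we need a gap.

\begin{lemma}\label{lem-one}
If $c>0$ and $I(c/(k+1))=\{1\}$ for some integer $k\geq3$, then $(g,c)$ has an encoding.
\end{lemma}

\begin{proof}
All players get price $\lambda=c/(k+1)$, so $\sigma(v)=(\deg(v)-k)\lambda$. Take $F(k,1)$. For each block, add a \emph{monitor} adjacent to its vertices. If the target is~$0$, give the monitor one more neighbor, a \emph{supplier}, and attach $k$ leaves to the supplier.

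Frame vertices have degree~$k$, suppliers have degree $k+1$, and all other players have degree at most~$k$. Monitors of nonpassive blocks have degree $2<k$.

$(\Rightarrow)$ Add the suppliers to the profile of Lemma~\ref{lem-frame}. Every load is~$1$, and all players are tight.

$(\Leftarrow)$ Near~$e$, suppliers invest and monitors of nonpassive blocks abstain. As all loads there are~$1$, the hypotheses of the converse part of Lemma~\ref{lem-frame} hold.
\end{proof}

\section{Games with Concave Externalities}
The algorithmic side of our main theorem rests on the following lemma, which holds even if the players are not identical.

\begin{lemma}\label{lem-matching}
Suppose that all externality functions are concave and that the actions of all players of degree at least three are prescribed. Then a completion of maximum USW can be found in polynomial time.
\end{lemma}

\begin{proof}
Let $H$ be the set of players of degree at least three. A \emph{port} is an edge between $H$ and $V\setminus H$. It is \emph{active} if its end outside~$H$ invests. Each component~$P$ of $G-H$ is a path or a cycle, and has at most two ports.

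For a set~$B$ of ports of~$P$, let $F_P(B)$ be the maximum total payoff of the players in~$P$ when exactly the ports in~$B$ are inactive. Put $F_P(B)=-\infty$ if this is impossible. These values can be computed by dynamic programming along~$P$, and $F_P(\emptyset)$ is finite. A player $h\in H$ with $m$ active ports has load $o_h+m$, where $o_h$ counts the prescribed investors in~$N[h]$.

Build a weighted graph with one node for each port, and with the following further nodes and edges. Edges of weight $-\infty$ are omitted.
\begin{itemize}
\item If $h\in H$ has $r$ ports, create \emph{slots} $(h,1),\dots,(h,r)$. Join each port of~$h$ to each slot $(h,i)$ with weight $g_h(o_h+i)-g_h(o_h+i-1)$.
\item For each component~$P$, create a node~$z_P$. Join it to each port~$e$ of~$P$ with weight $F_P(\{e\})-F_P(\emptyset)$.
\item If $P$ has two ports $e$ and~$f$, join them with weight $F_P(\{e,f\})-F_P(\emptyset)$.
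\end{itemize}

Consider matchings that cover all port nodes, and declare a port active if it is matched to a slot. A single inactive port of~$P$ must be matched to~$z_P$. Two inactive ports of~$P$ must be matched to each other. Hence exactly the feasible activity patterns arise, and a component with inactive set~$B$ contributes $F_P(B)-F_P(\emptyset)$.

By concavity, the best slots for $m$ active ports of~$h$ are the first~$m$. They contribute $g_h(o_h+m)-g_h(o_h)$. So, for each pattern, the best matching weight equals the best welfare minus a constant that does not depend on the pattern. A maximum-weight matching covering a prescribed set of nodes can be found in polynomial time~\cite{Edm}.
\end{proof}

\begin{theorem}\label{thm-concave}
Let $g$ be concave and let $c\geq0$. If some integer $k\geq3$ satisfies
\begin{equation}\label{eq-main}
d_k+kd_\infty<c<(k+1)d_0,
\end{equation}
then $\USWC(g,c)$ is APX-hard, even on networks of bounded degree. Otherwise, $\USWC(g,c)$ is polynomial-time solvable.
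\end{theorem}

\begin{proof}
Suppose first that no $k\geq3$ satisfies~\eqref{eq-main}. Adding a noninvestor~$v$ of degree~$k$ to a profile changes the welfare by $\sum_{u\in N[v]}d_{t_u}-c$. Since $t_v\leq k$, this change lies between $d_k+kd_\infty-c$ and $(k+1)d_0-c$.

For $k\geq3$, the change is therefore never positive if $c\geq(k+1)d_0$, and never negative otherwise. We may prescribe the actions of all players of degree at least three accordingly, and apply Lemma~\ref{lem-matching}.

Now let $k\geq3$ satisfy~\eqref{eq-main}. By Lemma~\ref{lem-price}, it suffices to give an encoding. By concavity, for each price $q>d_\infty$ the set $I(q)$ is the integer interval $[\alpha(q),\beta(q)]$, where
\[\alpha(q)=\min\{t:d_t\leq q\},\qquad\beta(q)=\min\{t:d_t<q\}.\]
Put $\lambda=c/(k+1)$. Then $d_\infty<\lambda<d_0$, and we distinguish four cases.

\medskip
\noindent{\bf Case 1: $\lambda<d_k$.}
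Let $q=(c-d_k)/k$. Then $d_\infty<q<d_k$, so $I(q)=[\alpha,\beta]$ with $\alpha\geq k+1$. Create a player~$v_T$ of price~$d_k$ for each triple~$T$, and select~$T$ if $v_T$ invests. Create the following hubs of price~$q$:
\begin{itemize}
\item one of offset $\alpha-1$ for each element of~$X$;
\item one of offset $\beta-1$ for each element of~$Y$;
\item $k-2$ of offset $\beta-1$ for each element of~$Z$.
\end{itemize}
The listed neighbors of a hub for~$e$ are the players~$v_T$ with $T\ni e$. One hub for~$e$ is its root. Each~$v_T$ has degree~$k$ and surplus $d_k+kq-c=0$.

These hubs need no anchoring. The closed neighborhood of a hub~$h$ contains at least $\alpha-1\geq k$ hubs and at least one~$v_T$. Thus $|N[h]|\geq\alpha$ and $\sigma(h)\geq0$. If $|N[h]|>\alpha$, then $\sigma(h)>0$. If $|N[h]|=\alpha$, then $t_h\geq\alpha$ forces $h$ to invest. In both cases, a tight hub invests.

$(\Rightarrow)$ Let the hubs and the players of the matching triples invest. Each hub has load $\alpha$ or~$\beta$. Each~$v_T$ has load $k$ or $k+1$, and both numbers belong to $I(d_k)$.

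$(\Leftarrow)$ A root for an element of~$X$ has load at least~$\alpha$, so at least one of its listed neighbors invests. Any other root has load at most~$\beta$, so at most one does.

\medskip
\noindent{\bf Case 2: $d_k\leq\lambda<d_1$.}
Here $I(\lambda)=[\alpha,\beta]$ with $2\leq\alpha\leq k$. For a small rational $\varepsilon>0$, put $p=\lambda+\varepsilon$ and $q=\lambda-k\varepsilon$. Then $d_\alpha<p<d_{\alpha-1}$ and $d_\beta<q<d_{\beta-1}$. So $I(p)=\{\alpha\}$ and $I(q)=\{\beta\}$. Moreover,
\[p+\alpha q\leq p+kq<kp+q=c.\]
Apply Lemma~\ref{lem-two} with $r=k$, $j=1$, and $\ell=\alpha-1$. If $\ell=r-1$, then $\beta\geq\alpha=k\geq3$, as required.

\medskip
\noindent{\bf Case 3: $\lambda=d_1$.}
Here $I(\lambda)=[1,\beta]$ with $\beta\geq2$. All players get price~$\lambda$, so $\sigma(v)=(\deg(v)-k)\lambda$. The network is as follows.
\begin{itemize}
\item For each triple $T=\{x,y,z\}$, create players $v_T$, $v_{T,y}$, and $v_{T,z}$. For $e\in\{y,z\}$, add a \emph{link} player adjacent only to $v_T$ and $v_{T,e}$. Select~$T$ if $v_T$ \emph{abstains}.
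\item The root of $e\in Y\cup Z$ is a hub of offset $\beta-1$, with listed neighbors $v_{T,e}$ for $T\ni e$.
\item If $\beta\geq3$, the root of $x\in X$ is a hub of offset $\beta-m_x+1\geq1$, where $m_x$ is the number of triples containing~$x$. Its listed neighbors are the players $v_T$ with $T\ni x$.
\item If $\beta=2$, the root of $x\in X$ is an ordinary player~$w_x$. For each $T\ni x$, add a player~$u_T$ adjacent to $w_x$, to~$v_T$, and to a private hub of offset~$1$.
\item Raise the degree of every $v_T$, $v_{T,e}$, and~$u_T$ to~$k$ with new \emph{padding} players. Each padding player has exactly one other neighbor, a private hub of offset~$1$.
\end{itemize}
Anchor the hubs with $(\lambda,1)$, which satisfies~\eqref{eq-anchor}.

$(\Rightarrow)$ Let all hubs invest. If $T$ is in the matching, let $v_{T,y}$, $v_{T,z}$, and $u_T$ (if present) invest. Otherwise, let $v_T$ invest. Every root that is a hub has load~$\beta$. Links, helpers, and the players~$w_x$ have load~$1$, and the players~$u_T$ have load~$2$. Each~$v_T$ has load~$1$ if $\beta=2$, and load $1$ or~$2$ otherwise. The players $v_{T,e}$, the padding players, and the private hubs have load $1$ or~$2$. All investors other than hubs have degree~$k$, and all noninvestors have degree at most~$k$. So everyone is tight.

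$(\Leftarrow)$ Let $e\in Y\cup Z$. A tight link abstains and has load at least~$1$. Hence $v_{T,e}$ invests for every selected $T\ni e$. The root has load at most~$\beta$, so there is at most one such triple.

Let $x\in X$. If $\beta\geq3$, the load of the root shows that at most $m_x-1$ of its listed neighbors invest. So some $T\ni x$ is selected. If $\beta=2$, then $w_x$ has positive load, so for some $T\ni x$ one of $w_x$ and~$u_T$ invests. The private hub of~$u_T$ invests too. As $u_T$ has load at most~$2$, the player~$v_T$ abstains and $T$ is selected.

\medskip
\noindent{\bf Case 4: $\lambda>d_1$.}
Then $I(\lambda)=\{1\}$, and Lemma~\ref{lem-one} applies.
\end{proof}

As an example, take $g(t)=10t+\min\{t,2\}$. Condition~\eqref{eq-main} becomes $10(k+1)<c<11(k+1)$. The problem is APX-hard for
\[c\in(40,44)\cup(50,55)\cup(60,66)\cup\dots\cup(100,110)\cup(110,\infty),\]
and polynomial-time solvable for all other costs.

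The same function shows why matching enters. Let $c=63/2$, take any graph~$H$ of minimum degree at least three, and subdivide each edge once. All original vertices invest in every optimal profile. Adding a subdivision vertex then gains $1/2$ if its edge is disjoint from the edges already chosen, and loses at least $1/2$ otherwise. The optimal profiles therefore correspond exactly to the maximum matchings of~$H$.

\section{Games with Sublinear Externalities}
We finally drop concavity and monotonicity, and assume only that the benefit per investor tends to zero. With a positive cost, only the trivial case then avoids hardness.

\begin{theorem}\label{thm-sublinear}
Let $g(t)=o(t)$ and $c>0$. If $g$ peaks at zero, the empty profile is always optimal. Otherwise, $\USWC(g,c)$ is APX-hard, even on networks of bounded degree.
\end{theorem}

\begin{proof}
The first claim is immediate. Assume that $g$ does not peak at zero. By Lemma~\ref{lem-price}, it suffices to find an encoding.

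Sublinearity makes $I(p)$ finite and nonempty for every $p>0$. Fix any $p_1>0$. If $p\geq p_1$ and $t\in I(p)$, then $g(t)-g(0)\geq p_1t$, which holds for only finitely many~$t$. So on $[p_1,\infty)$, the function~$g^*$ is the maximum of finitely many linear functions with distinct slopes. This has two consequences. First, $I(p)$ is a singleton for all but finitely many $p\geq p_1$. Second, for each $p>0$, we have $I(p-\varepsilon)=\{\max I(p)\}$ for all small $\varepsilon>0$.

\medskip
\noindent{\bf Case 1: $g(t)\leq\max\{g(0),g(1)\}$ for all~$t$.}
Then $g(1)>g(0)$, and $g(1)$ is the maximum of~$g$. Choose $k\geq3$ with $c/(k+1)<d_0$. We get $I(c/(k+1))=\{1\}$, and Lemma~\ref{lem-one} applies.

\medskip
\noindent{\bf Case 2: $g(t)>\max\{g(0),g(1)\}$ for some~$t$.}
Then there is $p_0>0$ such that $\min I(p)\geq2$ for all $0<p\leq p_0$. Choose $r\geq3$ with $c/r\leq p_0$, and let $\tau=\max I(c/r)\geq2$. For rational $\varepsilon>0$, put
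\[p=\frac cr-\varepsilon,\qquad q=\frac{r\varepsilon}{\tau-1}.\]
Then $rp+(\tau-1)q=c$. For all small~$\varepsilon$, we also have
\[p>0,\qquad I(p)=\{\tau\},\qquad q\leq p_0,\qquad p+\tau q<c.\]
Choose such an~$\varepsilon$ for which $I(q)$ is a singleton~$\{\beta\}$. Since $q\leq p_0$, we have $\beta\geq2$. Lemma~\ref{lem-two} now applies with $j=\tau-1$ and $\ell=1\leq r-2$.
\end{proof}

\begin{thebibliography}{99}
\small
\bibitem{AK} P.~Alimonti and V.~Kann. Some APX-completeness results for cubic graphs. \emph{Theoretical Computer Science} 237, 2000.
\bibitem{AS} N.~Apollonio and A.~Seb\H{o}. Minconvex factors of prescribed size in graphs. \emph{SIAM Journal on Discrete Mathematics} 23, 2009.
\bibitem{BF} S.~Bermudo and H.~Fernau. Computing the differential of a graph: Hardness, approximability and exact algorithms. \emph{Discrete Applied Mathematics} 165, 2014.
\bibitem{BK} Y.~Bramoull\'e and R.~Kranton. Public goods in networks. \emph{Journal of Economic Theory} 135, 2007.
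\bibitem{CCJK} D.~Cohen, M.~Cooper, P.~Jeavons, and A.~Krokhin. The complexity of soft constraint satisfaction. \emph{Artificial Intelligence} 170, 2006.
\bibitem{DEGNY} A.~Deligkas, E.~Eiben, G.~Gutin, P.~R.~Neary, and A.~Yeo. Complexity of efficient outcomes in binary-action polymatrix games with implications for coordination problems. arXiv:2305.07124, 2023.
\bibitem{DO} G.~Deza and S.~Onn. Optimization over degree sequences of graphs. arXiv:1908.09278, 2019.
\bibitem{Edm} J.~Edmonds. Maximum matching and a polyhedron with $0,1$-vertices. \emph{Journal of Research of the National Bureau of Standards} 69B, 1965.
\bibitem{Gil} M.~Gilboa. A characterization of complexity in public goods games. arXiv:2301.11580, 2023.
\bibitem{GN} M.~Gilboa and N.~Nisan. Complexity of public goods games on graphs. arXiv:2207.04238, 2022.
\bibitem{GLS} M.~Gr\"otschel, L.~Lov\'asz, and A.~Schrijver. The ellipsoid method and its consequences in combinatorial optimization. \emph{Combinatorica} 1, 1981.
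\bibitem{KS} M.~Klimm and M.~J.~Stahlberg. Complexity of equilibria in binary public goods games on undirected graphs. arXiv:2301.11849, 2023.
\bibitem{Kra} J.~Kratochv\'{\i}l. Regular codes in regular graphs are difficult. \emph{Discrete Mathematics} 133, 1994.
\bibitem{MD} A.~Maiti and P.~Dey. On parameterized complexity of binary networked public goods game. In \emph{AAMAS}, 2022. arXiv:2012.01880.
\bibitem{PP} C.~Papadimitriou and B.~Peng. Public goods games in directed networks. \emph{Games and Economic Behavior} 139, 2023.
\bibitem{Pet} E.~Petrank. The hardness of approximation: Gap location. \emph{Computational Complexity} 4, 1994.
\bibitem{Sch} T.~J.~Schaefer. The complexity of satisfiability problems. In \emph{STOC}, 1978.
\bibitem{TZ} J.~Thapper and S.~\v{Z}ivn\'y. The complexity of finite-valued CSPs. \emph{Journal of the ACM} 63, 2016.
\bibitem{YW} Y.~Yang and J.~Wang. A refined study of the complexity of binary networked public goods games. arXiv:2012.02916, 2020.
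\bibitem{YZBV} S.~Yu, K.~Zhou, P.~J.~Brantingham, and Y.~Vorobeychik. Computing equilibria in binary networked public goods games. In \emph{AAAI}, 2020. arXiv:1911.05788.
\end{thebibliography}

\end{document}
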